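# ON THE WORST CASE ERROR FOR INDEPENDENT FEATURES WITH GIVEN MEANS AND VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two classes are to be distinguished from features that are independent within each class, and of which only the means and variances are known. For all dimensions, variances and priors, an explicit randomized rule has at most twice the Bayes error of the binary features with the same moments. The factor two is best possible. The minimax error is found exactly when the mean differences satisfy an explicit smallness condition. It is found asymptotically as the separation grows, for fixed priors, bounded standardized moments and under a non-lattice condition.

## I. INTRODUCTION

A two class classifier must often be designed from means and covariances alone. Following Jones [1], choose coordinates in which class 1 has mean $(d_1,\dots,d_n)$ and covariance $I$, while class 2 has mean $0$ and covariance $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, with $d_j\ge0$ and $\lambda_j>0$. The customary statistic is the Gaussian discriminant

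$$(1)\qquad h(X)=\tfrac12\sum_{j}\left[(x_j-d_j)^2-x_j^2/\lambda_j-\ln\lambda_j\right].$$

Jones bounded the means of $h$ for arbitrary distributions and proposed $D^2=\sum d_j^2$ as a rough measure of its performance. For Gaussian classes with equal priors and all $\lambda_j$ near 1, he proved that the error is close to $Q(\sqrt J/2)$, where $Q$ is the normal tail and $J$ the divergence.

We ask a question lying between these two results. What error probability do the numbers $d_j,\lambda_j$ guarantee when the features are independent but otherwise arbitrary, and which discriminant delivers it?

Call a pair of class distributions *admissible* if it has the given moments and the $x_j$ are independent under each class. A *rule* $\varphi(X)\in[0,1]$ is the probability of deciding for class 2. For priors $q_1,q_2>0$, its error is $e(\varphi)=q_1E_1\varphi+q_2E_2(1-\varphi)$. The worst Bayes error and the minimax error are

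$$P_*=\sup\,\inf_\varphi e(\varphi),\qquad P^*=\inf_\varphi\,\sup e(\varphi),$$

with suprema over admissible pairs. We assume $d_j>0$. A feature with $d_j=0$ can be deleted, because both of its laws can be concentrated at 0 up to an arbitrarily small mass.

There is an admissible pair in which each feature takes the same two values in both classes. Let $P_0$ be its Bayes error. In Section II we prove, with no further assumption, that

$$(2)\qquad P_0\le P_*\le P^*\le 2P_0(1-P_0).$$

Section III gives the exact value of $P_*=P^*$ for poorly separated classes, and shows that the upper bound is attained. Section IV shows that the lower bound is asymptotically attained for well separated classes, under boundedness and non-lattice conditions. We end with the $k$ dependent features considered in [1].

For a single feature the problem goes back to Chernoff [2]. For vectors without independence see [3] and [4]. For independent samples from moment classes, exponential moment bounds are developed in [5], [6] and [7]. Such bounds can give the right exponent, but in the setting of Section IV even the Chernoff bound of the binary pair is too large by a factor of order $D$. We know of no earlier determination of $P_*$ or $P^*$, for general $n$, $d_j$ and $\lambda_j$, to within a bounded factor.

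Several ingredients are borrowed. Nishiyama [8] showed that the two point pair minimizes the Hellinger distance. Matching two moments in a multilinear polynomial is the starting point of [9]. Randomizing a least squares fit at the cost of a factor two appears in [10], for discrete features with given pairwise marginals, and the last step in the proof of (2) is that of Cover and Hart [11]. The tilting argument of Section IV follows Bahadur and Ranga Rao [12].

## II. A MULTILINEAR DISCRIMINANT FOR ARBITRARY MARGINAL DISTRIBUTIONS

Rescale the features by putting $r_j=1+d_j(d_j-x_j)$. Then $r_j$ has mean 1 and variance $d_j^2$ in class 1, and mean $1+d_j^2$ and variance $\lambda_jd_j^2$ in class 2. The polynomial

$$(3)\qquad N_j(r)=r^2-(1+\lambda_j+d_j^2)\,r+\lambda_j$$

has $N_j(0)=\lambda_j$ and $N_j(1)=-d_j^2$. Its roots therefore satisfy

$$0<a_j<1<b_j,\qquad a_jb_j=\lambda_j,\qquad (1-a_j)(b_j-1)=d_j^2 .$$

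Let $p_{1j}$ be the law on $\{a_j,b_j\}$ with mean 1. Its variance is $d_j^2$. The law $p_{2j}(r)=r\,p_{1j}(r)$ then has mean $1+d_j^2$ and variance $a_jb_jd_j^2=\lambda_jd_j^2$. The products of these laws form an admissible pair, the *binary pair*, whose Bayes error is $P_0$. Its posterior probability of class 2 is

$$\eta=\frac{q_2\prod r_j}{q_1+q_2\prod r_j}\qquad\text{on}\quad\prod_j\{a_j,b_j\}.$$

Let $g$ be the unique polynomial, of degree at most one in each variable, that agrees with $\eta$ at these $2^n$ points.

**Theorem 1:** For every admissible pair, the rule

$$\varphi=\frac{g^2}{g^2+(1-g)^2}$$

has error at most $2P_0(1-P_0)$. Consequently (2) holds.

**Proof:** The polynomials $g^2$ and $(1-g)^2$ have degree at most two in each variable. By independence, their expectations are the same for all admissible pairs, so we may compute them for the binary pair. Writing $E$ for expectation under its mixture with weights $q_1,q_2$, we get

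$$(4)\qquad q_1E_1g^2+q_2E_2(1-g)^2=E\left[(1-\eta)\eta^2+\eta(1-\eta)^2\right]=E\,\eta(1-\eta).$$

Since $g^2+(1-g)^2\ge\frac12$, we have $\varphi\le2g^2$ and $1-\varphi\le2(1-g)^2$. Hence $e(\varphi)\le2E\,\eta(1-\eta)$. Put $m=\min(\eta,1-\eta)$. Then $Em=P_0$, and by concavity

$$E\,\eta(1-\eta)=E\,m(1-m)\le P_0(1-P_0).$$

The first inequality in (2) holds because the binary pair is admissible, and the second is immediate. ∎

By (4), the nonrandomized rule that chooses class 2 when $g>\frac12$ has error at most $4P_0(1-P_0)$.

The value of $g$ is given by a single integral. For $y>0$ and $\zeta=\frac12+i\omega$, one has $y/(1+y)=\int y^\zeta(2\cosh\pi\omega)^{-1}d\omega$. Interpolating each factor $r_j^\zeta$ linearly gives

$$g=\int_{-\infty}^{\infty}\left(\frac{q_2}{q_1}\right)^{\zeta}\prod_j\frac{(b_j-r_j)a_j^{\zeta}+(r_j-a_j)b_j^{\zeta}}{b_j-a_j}\;\frac{d\omega}{2\cosh\pi\omega}.$$

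No bound like that of Theorem 1 holds for $h$. Take equal priors and $d_j=\lambda_j=1$. In class 1, let $x_j-1$ equal $-2n$ with probability $1/(1+4n^2)$, and $1/(2n)$ otherwise. A single occurrence of the rare value makes $h>0$, so the error of $h$ is at least of order $1/n$. The Bhattacharyya bound, on the other hand, gives $P_0\le\frac12(4/5)^{n/2}$.

## III. EXACT ERROR PROBABILITY FOR POORLY SEPARATED CLASSES

For $z\in\mathbb R^n$ put

$$f_1(z)=\prod_j\frac1{1+(z_j-d_j)^2},\qquad f_2(z)=\prod_j\frac1{1+z_j^2/\lambda_j}.$$

**Theorem 2:** Suppose that

$$(5)\qquad \sum_{j=2}^n\frac{d_j^2}{2\min(1,\lambda_j)-d_j^2}\le1,$$

with all denominators positive. The first feature and the priors are unrestricted. Then

$$P_*=P^*=\max_z\,\min\{q_1f_1(z),\,q_2f_2(z)\}.$$

**Proof:** The two point law with mean $\mu$, variance $v$ and an atom at $y\ne\mu$ gives that atom the mass $1/(1+(y-\mu)^2/v)$. So, for a dense set of $z$, some admissible pair puts the masses $f_1(z)$ and $f_2(z)$ at $z$. Its Bayes error is at least $\min\{q_1f_1(z),q_2f_2(z)\}$. This bounds $P_*$ from below. We shall bound $P^*$ from above by a rule that reads one feature at a time.

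Fix a feature and drop its index. For $0\le z\le d$ let

$$u=\ln(1+(d-z)^2),\quad v=\ln(1+z^2/\lambda),\quad U=-u',\quad V=v',\quad \alpha=\frac U{U+V}.$$

Then $\alpha$ is continuous, $\alpha(0)=1$, $\alpha(d)=0$, and

$$(6)\qquad (1-\alpha)U=\alpha V .$$

Let $\tau=\ln\frac{1-\alpha}{\alpha}=\ln(V/U)$. Since $U+V\le2d/\min(1,\lambda)$, differentiation on $(0,d)$ gives

$$\tau'=\frac1z+\frac1{d-z}-U-V\ \ge\ \frac4d-\frac{2d}{\min(1,\lambda)}.$$

For $j\ge2$ this is positive. Thus $z_j$ is a continuous decreasing function of $\alpha\in[0,1]$, and

$$(7)\qquad \frac{d(v_j-u_j)}{d\tau}=\frac{U_j+V_j}{\tau'}\le\frac{d_j^2}{2\min(1,\lambda_j)-d_j^2}.$$

Fix $m\ge1$. Let $F_1(\alpha)=\exp(-\sum_{j>m}u_j)$ and $F_2(\alpha)=\exp(-\sum_{j>m}v_j)$, evaluated at $z_j=z_j(\alpha)$. We claim that

$$(8)\qquad (1-\alpha)\frac{F_1(\beta)}{F_1(\alpha)}+\alpha\frac{F_2(\beta)}{F_2(\alpha)}\le1\qquad(0\le\alpha,\beta\le1).$$

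This is trivial for $m=n$. Otherwise $F_1$ increases with $\tau$, and by (6) the curve $(F_1,F_2)$ has slope

$$-e^{\tau}F_2/F_1=-\exp\Big(\tau-\sum_{j>m}(v_j-u_j)\Big).$$

By (5) and (7) the slope is nonincreasing. So the curve lies below each of its tangents, which is (8). The endpoints follow by continuity.

We now construct, by downward induction on $m$, rules $\varphi_{m,\alpha}$ that use only $x_{m+1},\dots,x_n$ and satisfy

$$(9)\qquad E_1\varphi_{m,\alpha}\le(1-\alpha)F_1(\alpha),\qquad E_2(1-\varphi_{m,\alpha})\le\alpha F_2(\alpha)$$

for all admissible pairs. Start with $\varphi_{n,\alpha}=1-\alpha$.

Assume (9) and consider the feature $x=x_m$. Choose $z\in[0,d]$, let $\alpha=\alpha(z)$, and put

$$y_1(x)=\frac{1+(z-d)(x-d)}{1+(z-d)^2},\qquad y_2(x)=\frac{\lambda+zx}{\lambda+z^2}.$$

Then $E_1y_1^2=e^{-u}$ and $E_2y_2^2=e^{-v}$. Both functions equal 1 at $x=z$, and their slopes are $-U/2$ and $V/2$. Hence (6) gives $(1-\alpha)y_1+\alpha y_2=1$ identically.

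Let $\beta=\beta(x)$ be the smallest number in $[0,1]$ satisfying the first of the inequalities

$$(10)\qquad (1-\beta)F_1(\beta)\le(1-\alpha)F_1(\alpha)\,y_1^2,\qquad \beta F_2(\beta)\le\alpha F_2(\alpha)\,y_2^2 .$$

It exists and is continuous in $(x,z)$, because $(1-\beta)F_1(\beta)$ decreases strictly and continuously to 0.

The second inequality holds as well. This is clear if $\beta=0$, which is always the case when $\alpha=0$. If $\beta>0$, the first inequality is an equality, and the Cauchy–Schwarz inequality with (8) gives

$$(1-\alpha)|y_1|+\sqrt{\frac{\alpha\beta F_2(\beta)}{F_2(\alpha)}}
=\sqrt{1-\beta}\sqrt{\frac{(1-\alpha)F_1(\beta)}{F_1(\alpha)}}+\sqrt\beta\sqrt{\frac{\alpha F_2(\beta)}{F_2(\alpha)}}\le1 .$$

The square root on the left is therefore at most $1-(1-\alpha)y_1=\alpha y_2$, as required.

By independence, (9) and (10), the rule $\varphi_{m,\beta(x_m)}$ has class errors at most

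$$(1-\alpha)F_1(\alpha)e^{-u}\qquad\text{and}\qquad\alpha F_2(\alpha)e^{-v}.$$

For $m\ge2$ this completes the induction step.

For $m=1$, each $z_1\in[0,d_1]$ determines $\alpha$, a point $z=(z_1,z_2(\alpha),\dots,z_n(\alpha))$, and a rule with error at most

$$(1-\alpha)\,q_1f_1(z)+\alpha\,q_2f_2(z).$$

These points form a continuous path. If $q_1f_1=q_2f_2$ somewhere on the path, use that point. Otherwise one of the two is smaller along the whole path, and we use the endpoint at which it receives full weight. In both cases the error is at most $\min\{q_1f_1(z),q_2f_2(z)\}$. ∎

For $n=1$, $\lambda=1$ and equal priors, we recover Chernoff's value $2/(4+d^2)$. In this case $P_0=1/(1+b)$, so

$$P_0(1-P_0)=\frac1{2+a+b}=\frac1{4+d^2}.$$

The upper bound in (2) is thus attained for every value of $P_0$ in $(0,\frac12)$.

## IV. ASYMPTOTIC ERROR PROBABILITY FOR WELL SEPARATED CLASSES

Put

$$\ell_j=\ln(b_j/a_j),\qquad M_j(s)=\sum_r r^sp_{1j}(r),\qquad G(s)=q_1^{1-s}q_2^{s}\prod_jM_j(s).$$

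Let $s$ minimize $G$ on $[0,1]$, and let $\sigma^2=(\ln G)''(s)$. For $t>0$, the linear function of $r$ that agrees with $r/(r+t)$ at $a_j$ and $b_j$ is

$$g_{j,t}(r)=\frac{\lambda_j+tr}{(t+a_j)(t+b_j)}.$$

When $0<s<1$, define the positive quadratic polynomials

$$A_j(r)=\frac{\sin\pi s}{\pi(1-s)}\int_0^\infty g_{j,t}(r)^2\,t^{s-1}dt,\qquad
B_j(r)=\frac{\sin\pi s}{\pi s}\int_0^\infty(1-g_{j,t}(r))^2\,t^{s-2}dt .$$

Our discriminant is

$$H(X)=\ln(q_2/q_1)+\sum_j\psi_j(r_j),\qquad \psi_j=\ln(A_j/B_j).$$

Up to an additive constant, it is the log likelihood ratio of two products of Cauchy densities.

**Theorem 3:** Consider a sequence of problems with fixed priors, in which $d_j$, $\lambda_j$ and $1/\lambda_j$ are uniformly bounded and $D\to\infty$. Suppose that

$$(11)\qquad \liminf\ \frac1{D^2}\sum_jd_j^2\,\frac{\sin^2\omega\ell_j}{\ell_j^2}>0\qquad\text{for every }\omega>0 .$$

Then $P_0$, $P_*$, $P^*$ and the worst case error of the rule "choose class 2 when $H>0$" are all equal to

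$$(12)\qquad (1+o(1))\,\frac{G(s)}{s(1-s)\,\sigma\sqrt{2\pi}} .$$

Condition (11) holds if $d_j\to0$ and $\lambda_j\to1$ uniformly. It also holds if two fixed kinds of feature, with incommensurable values of $\ell$, each carry a fixed share of $D^2$. It fails for repetitions of one fixed feature. There we have only (2), and we do not determine the constant.

**Proof:** We shall bound $P_0$ from below and the error of $H$ from above by (12). The positive constants $c$, and those implied by $O$, do not depend on $j$, on the problem or on the distributions.

By (3), the roots $a_j,b_j$ lie in a fixed compact subset of $(0,\infty)$. The variance of $\ln r_j$ under the tilted law $r^sp_{1j}(r)/M_j(s)$ is

$$\sigma_j^2=(\ln M_j)''(s)=\frac{\lambda_j^s}{M_j(s)^2}\,\frac{d_j^2\,\ell_j^2}{(b_j-a_j)^2},$$

which has the exact order $d_j^2$, uniformly for $s\in[0,1]$. Since $\sum\ln M_j$ vanishes at 0 and 1, its derivative is below $-cD^2$ at 0 and above $cD^2$ at 1. It follows that the minimizer $s$ eventually stays in a compact subset of $(0,1)$, that $G'(s)=0$, and that $\sigma$ has the exact order $D$. Taking a subsequence, we may suppose that $s$ converges.

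We use the following result of Graham and Vaaler [13]. For any $\gamma,\epsilon>0$ there are continuous integrable functions $W_\pm$, with compactly supported Fourier transforms, such that

$$(13)\qquad W_-(y)\le e^{-\gamma y}1_{y>0},\qquad e^{-\gamma y}1_{y\ge0}\le W_+(y),\qquad \int(W_+-W_-)<\epsilon .$$

*The binary pair.* Let $\phi_j^0$ be the characteristic function of $\ln r_j$ under the tilted law. Then

$$(14)\qquad \sum_j\left(1-|\phi_j^0(\omega)|^2\right)=\sigma^2\omega^2\kappa(\omega),\qquad
\kappa(\omega)=\sum_j\frac{\sigma_j^2}{\sigma^2}\,\frac{\sin^2(\omega\ell_j/2)}{(\omega\ell_j/2)^2}.$$

The functions $\kappa$ are uniformly Lipschitz and $\kappa(0)=1$. By (11), they are therefore eventually bounded away from 0 on each bounded interval. On such an interval $\prod|\phi_j^0(\omega)|\le e^{-c\sigma^2\omega^2}$.

Let $L=\ln(q_2/q_1)+\sum\ln r_j$, and write $\tilde E$ for tilted expectation. Then

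$$P_0=G(s)\,\tilde E\min\{e^{-sL},e^{(1-s)L}\}.$$

Under the tilt, $L$ has mean 0, variance $\sigma^2$ and uniformly bounded summands. So $L/\sigma$ is asymptotically standard normal. Fourier inversion and dominated convergence now give

$$\sigma\,\tilde E\,W_-(\pm L)\to\frac1{\sqrt{2\pi}}\int W_- .$$

Take $\gamma$ slightly above $\lim s$ for $L$, and slightly above $1-\lim s$ for $-L$. Since $\frac1s+\frac1{1-s}=\frac1{s(1-s)}$, we find that $P_0$ is at least (12).

*Two inequalities for one feature.* Drop the index $j$. By Euler's beta integral, $A(r)=r^s$ and $B(r)=r^{s-1}$ at $r=a,b$. In particular $\psi=\ln r$ at these points. As $A$ and $B$ are quadratic, $E_1A=E_2B=M(s)\le1$ for every admissible pair.

The integrals defining $A$ and $B$ are positive definite quadratic forms in $(\lambda,r)$ and in $(1,a+b-r)$ respectively. By compactness, both have the exact order $1+r^2$. So $\psi$ and its first three derivatives are uniformly bounded on the real line.

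Put $\rho=A/B=e^\psi$, and integrate the identity

$$g_t^2+\frac\rho t(1-g_t)^2=\frac\rho{\rho+t}+\frac{\rho+t}t\Big(g_t-\frac\rho{\rho+t}\Big)^2$$

against $\pi^{-1}\sin(\pi s)\,t^{s-1}dt$. The left side gives $(1-s)A+s\rho B=A$. Thus $A=\rho^s+\Delta$ and $B=\rho^{s-1}+\Delta/\rho$, where $\Delta$ is the integral of the last term. With $w=\lambda+\rho(r-a-b)$, we have

$$g_t-\frac\rho{\rho+t}=\frac{t\,[(r-\rho)t+w]}{(t+a)(t+b)(t+\rho)},\qquad N(r)=w+(r-\rho)(r-a-b).$$

Integrating only over $1\le t\le2$, and then using the Cauchy–Schwarz inequality, we get

$$\Delta\ge c\left[(r-\rho)^2+w^2\right]\ge c'\,\frac{N(r)^2}{1+r^2}.$$

For the class under consideration, put $K_j=E\,[N_j(r_j)^2/(1+r_j^2)]$. We have shown that

$$(15)\qquad E_1e^{s\psi_j}\le M_j(s)e^{-cK_j},\qquad E_2e^{(s-1)\psi_j}\le M_j(s)e^{-cK_j}.$$

Next, let $f$ have bounded second and third derivatives. Interpolation at $a,b,1$ writes $f$ as a quadratic plus

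$$N(r)(r-1)\,f[a,b,1,r],$$

and the divided difference is $O(1/(1+|r|))$. The quadratic has the same expectation under all admissible laws of the class. The remainder vanishes under the binary law, whose expectation we denote by $E^0$. Since $E(r_j-1)^2=O(d_j^2)$ in either class, the Cauchy–Schwarz inequality gives

$$(16)\qquad Ef(r_j)-E^0f(r_j)=O\big(d_j\sqrt{K_j}\big).$$

*The error of $H$.* Take any sequence of admissible pairs. Consider class 1, put $K=\sum K_j$, and now let $\tilde E$ refer to the law of this class tilted by $e^{sH}$. By (15),

$$(17)\qquad q_1\Pr\nolimits_1(H>0)\le G(s)\,e^{-cK}\,\tilde E\left[e^{-sH}1_{H>0}\right].$$

There are two cases.

**CASE (1)** $K\ge\sigma$.

The expectation in (17) is at most 1, so the right side is $o(G(s)/\sigma)$.

**CASE (2)** $K<\sigma$.

Let $\phi_j$ be the tilted characteristic function of $\psi_j$, and restrict $\omega$ to a fixed bounded interval. Apply (16) to $f=\psi_j^{\,m}e^{(s+i\omega)\psi_j}$ for $m=0,1,2$. The normalizing constants $E_1e^{s\psi_j}$ are bounded below, so $\phi_j-\phi_j^0$ and its first two derivatives are $O(d_j\sqrt{K_j})$.

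The function $|\phi_j|^2-|\phi_j^0|^2$ is even and vanishes at 0. It is therefore $O(\omega^2d_j\sqrt{K_j})$. Also

$$\sum d_j\sqrt{K_j}\le D\sqrt K=o(\sigma^2).$$

From (14) and the inequality $y\le e^{y-1}$ we obtain, uniformly on the interval,

$$\prod_j|\phi_j(\omega)|\le\exp\left(-\tfrac12\sigma^2\omega^2(\kappa(\omega)+o(1))\right).$$

Fourier inversion and dominated convergence give

$$\limsup\,\sigma\,\tilde E\,W_+(H)\le\frac1{\sqrt{2\pi}}\int W_+ .$$

We take $\gamma$ in (13) slightly below $\lim s$.

In both cases, then,

$$q_1\Pr\nolimits_1(H>0)\le(1+o(1))\frac{G(s)}{s\,\sigma\sqrt{2\pi}} .$$

For class 2 we tilt by $e^{(s-1)H}$ and use the second inequality in (15). The tilted binary law is unchanged, because $p_{2j}=r\,p_{1j}$. The same argument bounds $q_2\Pr_2(H\le0)$, with $1-s$ in place of $s$ in the denominator. The sum of the two bounds is (12). ∎

We close with the setting of [1]. Let the priors be equal, and let the features be only $k$ dependent within each class, with covariances $I$ and $\Lambda$. Define $P_*$ and $P^*$ over this larger family. If

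$$\max|\lambda_j-1|\to0,\qquad (k+1)\max d_j^2\to0,\qquad D\to D_0\in(0,\infty),$$

then, with $Q_0=Q(D_0/2)$,

$$(18)\qquad Q_0\le\liminf P_*\le\limsup P^*\le2Q_0(1-Q_0).$$

To see this, note that the roots of (3) tend to 1 uniformly. Under the binary law of class 1,

$$\sum\ln r_j=\sum(r_j-1)-(\tfrac12+o(1))\sum(r_j-1)^2$$

tends in law to $N(-D_0^2/2,\,D_0^2)$. Hence $P_0=\frac12E_1\min(1,\prod r_j)\to Q_0$. This proves the lower bound, and Theorem 1 gives the upper bound when $k=0$.

For $k\ge1$, cut the indices into consecutive runs of length $k$. Discard every $m$-th run, choosing the offset so that at most $D^2/m$ is lost. The remaining stretches $S$ are independent. Replace each by the single feature $\sum_Sd_jx_j/d_S$, where $d_S^2=\sum_Sd_j^2$. Its means are $d_S$ and 0, and its variances are 1 and an average of the $\lambda_j$. If $m\to\infty$ slowly enough, then $\max d_S\to0$, and the case $k=0$ applies.

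Thus the formula $Q(\sqrt J/2)$ remains valid within a factor of two for arbitrary $k$ dependent classes in this regime, provided that $J$ is replaced by $D^2$ and $h$ by the rule of Theorem 1 applied to the stretches.
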